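\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper,total={6in,9in}]{geometry}

\newcommand{\E}{\operatorname{E}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\ee}{\mathbf{e}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}

\begin{document}
\title{\bf Limit laws for a single order statistic\\ of a process with a regenerative structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $q$ be fixed and let $M_n^{(q)}$ be the $q$-th largest of $n$ terms of a regenerative process with a negligible initial cycle. We assume that high values and very long cycles rarely occur together, which is automatic if the mean cycle length is finite. We prove that $M_n^{(q)}$ has a nondegenerate limit under linear normalization if and only if the renewal function is regularly varying, the cycle maximum lies in a max-domain of attraction, and $q-1$ explicit polynomials in the cluster size probabilities converge. The limit laws are
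\[
H(y)=\E\Big[e^{-\Lambda(y)W_\alpha}\sum_{k=0}^{q-1}\gamma_k\frac{(\Lambda(y)W_\alpha)^k}{k!}\Big],
\]
where $e^{-\Lambda}$ is an extreme value distribution function and $W_\alpha$ is a Mittag-Leffler variable, $0\le\alpha\le1$. Without the assumption on long cycles, every law can occur.

For finite mean cycle length, and also for stationary sequences satisfying Leadbetter's condition $D(u_n)$, we show more: a nondegenerate limit for any statistic lying between $M_n^{(q)}$ and the maximum forces the maximum to converge. This gives Smirnov's types theorem under dependence with no convergence assumption on maxima or clusters.
\end{abstract}

\section{Introduction}

Throughout, $q\in\N_+$ is fixed, $\{X_n:n\in\N\}$ is a real random sequence, $M_n^{(q)}$ stands for the $q$-th largest among $X_1,\ldots,X_n$, and $M_n:=M_n^{(1)}$. We ask when there are constants $a_n>0$, $b_n\in\R$ and a nondegenerate distribution function $H$ such that
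\begin{equation}\label{CONV}
\big(M_n^{(q)}-b_n\big)/a_n\Rightarrow H,
\end{equation}
and which $H$ can appear. For i.i.d.\ sequences the answer is due to Gnedenko \cite{GN} and Smirnov \cite{SM}: (\ref{CONV}) holds exactly when $(M_n-b_n)/a_n$ converges to an \emph{extreme value distribution function} $e^{-\Lambda}$, and then $H=e^{-\Lambda}\sum_{k<q}\Lambda^k/k!$. Here $\Lambda(y)=\lambda e^{-c\chi(y)}$ for $y\in I$, where $\lambda,c>0$ and $(I,\chi(y))$ is one of the pairs
\begin{equation}\label{CHI}
(\R,\ y),\qquad \big((l,\infty),\ \log(y-l)\big),\qquad \big((-\infty,r),\ -\log(r-y)\big).
\end{equation}
To the left of $I$ we have $\Lambda=\infty$, and to the right $\Lambda=0$.

We study this question for regenerative processes, in the notation of Soja-Kukie\l a \cite{SK}. Finite random integers $0=S_{-1}<S_0<S_1<\ldots$ cut the sequence into cycles $(X_j:S_{k-1}\le j<S_k)$. Cycle $k$ has length $Y_k$ and ordered values $\zeta_k=\zeta_k^{(1)}\ge\zeta_k^{(2)}\ge\ldots$, completed by $-\infty$. Put $p(x):=\P(\zeta_1>x)$ and $x_*:=\sup\{x:p(x)>0\}$. We call $\{X_n\}$ \emph{$q$-regenerative} if
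\begin{enumerate}
\item the vectors $(Y_k,\zeta_k^{(1)},\ldots,\zeta_k^{(q)})$, $k\ge1$, are i.i.d.;
\item $\zeta_0<x_*$ and $\zeta_1<x_*$ almost surely.
\end{enumerate}
The first requirement holds for every classically regenerative process; \cite{SK} imposes independence on lengths and on maxima separately. The second is void if $x_*=\infty$. It amounts to Rootz\'en's condition $\P(\zeta_0>\max_{1\le k\le n}\zeta_k)\to0$, once we discard the case $\P(\zeta_1=x_*)>0$, in which $M_n^{(q)}$ is eventually constant.

For $x<x_*$ and $1\le i<q$, let $\beta_i(x):=\P(\zeta_1^{(i+1)}\le x<\zeta_1^{(i)}\mid\zeta_1>x)$ be the probability that a cluster of exceedances has size $i$. Define $\gamma(x)=(\gamma_0(x),\ldots,\gamma_{q-1}(x))$ by $\gamma_0(x):=1$ and
\begin{equation}\label{GAMMA}
\gamma_k(x):=\sum_{\substack{i_1,\ldots,i_k\ge1\\ i_1+\cdots+i_k<q}}\beta_{i_1}(x)\cdots\beta_{i_k}(x).
\end{equation}
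Let $\mathcal K_q$ be the compact set of vectors obtained by this formula from numbers $\beta_i\ge0$ with $\sum_{i<q}\beta_i\le1$. For $x\ge x_*$, choose $\gamma(x)\in\mathcal K_q$ arbitrarily. For $\gamma\in\mathcal K_q$ put
\[
\Psi_\gamma(w):=e^{-w}\sum_{k=0}^{q-1}\gamma_k\frac{w^k}{k!},\qquad \Psi_\gamma(\infty):=0.
\]
Our starting point is the following result of Rootz\'en \cite{RO} for $q=1$ and Soja-Kukie\l a \cite{SK} for $q\ge2$.

\begin{thm}\label{OLD}
Let $\{X_n\}$ be $q$-regenerative with $\mu:=\E Y_1<\infty$, and let $G:=(1-p)^{1/\mu}$. Then
\[
\sup_{x\in\R}\big|\P(M_n^{(q)}\le x)-\Psi_{\gamma(x)}(-n\log G(x))\big|\to0.
\]
\end{thm}

As stressed in \cite{SK}, the $\beta_i(x)$ need not converge. Their oscillations might therefore cancel those of $p(x)$, producing a new limit in (\ref{CONV}) while the maximum has none. The classical stability argument does not exclude this, because for $q\ge2$ the law of $M_n^{(q)}$ does not determine that of $M_{2n}^{(q)}$, even asymptotically. If $\mu=\infty$, the law of the number of cycles is a third ingredient that may oscillate.

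The earlier results known to us rule out such cancellation by hypothesis. For maxima of mixing sequences, the types theorem is due to Loynes \cite{LO} and Leadbetter \cite{LE}. Higher order statistics were treated by Welsch \cite{WE}, Mori \cite{MO}, Hsing \cite{HS}, Hsing, H\"usler and Leadbetter \cite{HHL} and Jakubowski \cite{JA}. These works lead to the laws $\Psi_\gamma\circ\Lambda$, but they assume that the maximum, several order statistics including it, or the exceedance process behaves regularly. For infinite mean waiting times, Mittag-Leffler mixtures go back to Berman \cite{BE}. See Meerschaert and Stoev \cite{MS} for processes, Basrak and \v Spoljari\'c \cite{BS} for order statistics, and Bansard-Tresse \cite{BT} for clustered rare events. There regular variation is assumed. Its necessity for occupation times was proved by Darling and Kac \cite{DK}, and we borrow their argument in Lemma \ref{REN}\,e).

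In Section \ref{RES} we show that no cancellation takes place. Theorem \ref{MAIN} gives all limit laws in (\ref{CONV}) and their domains of attraction, under a condition (\ref{L}) on long cycles which always holds if $\mu<\infty$. Its sufficiency part follows familiar lines; the necessity part is our main contribution. Theorem \ref{SAND} covers arbitrary statistics between $M_n^{(q)}$ and $M_n$, for finite mean cycles and for stationary sequences under $D(u_n)$. Section \ref{EX} contains examples, including some which show that the hypotheses cannot be dropped.

\section{Results}\label{RES}

Put $T_j:=Y_1+\cdots+Y_j$ and, for $t>0$,
\[
N(t):=\min\{j:T_j>t\},\qquad \ell(t):=1-\E e^{-Y_1/t},\qquad \rho(t):=\P(Y_1>t)/\ell(t).
\]
The function $\ell$ is continuous and decreases to $0$, while $t\ell(t)$ increases to $\mu\le\infty$. By Karamata's Tauberian theorem \cite[Theorem 1.7.1]{BGT}, $\ell$ is regularly varying with index $-\alpha$ exactly when $\E N(t)$ is regularly varying with index $\alpha$. Our condition on long cycles is
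\begin{equation}\tag{L}\label{L}
\frac{\P(Y_1>t,\ \zeta_1>x)}{\ell(t)+p(x)}\to0,\qquad\text{as } t\to\infty \text{ and } x\nearrow x_*.
\end{equation}
It holds whenever $\rho(t)\to0$, in particular whenever $\mu<\infty$. It also holds if the laws of $Y_1$ given $\zeta_1>x$ are tight, for instance if $Y_1$ and $\zeta_1$ are independent, with arbitrary distributions.

For $\alpha\in[0,1]$, let $W_\alpha$ have the Mittag-Leffler law, $\E W_\alpha^z=\Gamma(1+z)/\Gamma(1+\alpha z)$ for $\operatorname{Re}z>-1$. Thus $W_0$ is exponential and $W_1=1$.

\begin{thm}\label{MAIN}
Let $\{X_n\}$ be $q$-regenerative and satisfy {\rm(\ref{L})}. Then {\rm(\ref{CONV})} holds for some $a_n>0$, $b_n$ and nondegenerate $H$ if and only if
\begin{enumerate}
\item[\rm(i)] $\ell$ is regularly varying with index $-\alpha$, for some $\alpha\in[0,1]$;
\item[\rm(ii)] $\zeta_1$ is in the max-domain of attraction of an extreme value distribution;
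\item[\rm(iii)] $\gamma(x)$ converges to some $\gamma\in\mathcal K_q$ as $x\nearrow x_*$.
\end{enumerate}
In that case $p(a_ny+b_n)/\ell(n)\to\Lambda(y)$ for all $y$, where $e^{-\Lambda}$ is an extreme value distribution function, and
\begin{equation}\label{LAW}
H(y)=\E\Psi_\gamma\big(\Lambda(y)W_\alpha\big),\qquad \P(M_n\le a_ny+b_n)\to\E e^{-\Lambda(y)W_\alpha}.
\end{equation}
The triple $(\alpha,\Lambda,\gamma)$ is determined by $H$, and every such triple occurs.
\end{thm}

We prepare the proof with a lemma on $N(t)$ and an extension of Theorem \ref{OLD}. Note that $1=\gamma_0\ge\cdots\ge\gamma_{q-1}\ge\gamma_q:=0$, and that $\Psi_\gamma$ is the tail of the mixture of the gamma laws with shapes $k=1,\ldots,q$ and weights $\gamma_{k-1}-\gamma_k$. Hence $\Psi_\gamma$ is strictly decreasing and $1$-Lipschitz, and
\begin{equation}\label{PSI}
e^{-w}\le\Psi_\gamma(w)\le e^{-\psi(w)},\qquad \psi(w):=w-\log\sum_{k<q}\frac{w^k}{k!}.
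\end{equation}
The function $\psi$ is an increasing bijection of $[0,\infty]$, with $\psi(w)\sim w$ as $w\to\infty$. By Stirling's formula,
\begin{equation}\label{STIR}
|\Gamma(1+i\xi)|=e^{-\pi|\xi|/2+o(|\xi|)},\qquad |\E W_\alpha^{i\xi}|=e^{-(1-\alpha)\pi|\xi|/2+o(|\xi|)},\qquad |\xi|\to\infty.
\end{equation}
In particular, $W_{\alpha'}$ is distributed as a multiple of $W_\alpha$ only if $\alpha'=\alpha$.

\begin{lem}\label{REN}
Let $t_k\to\infty$.
\begin{enumerate}
\item[\rm a)] For all $t,w>0$ we have $\P(\ell(t)N(t)\le w)\le2w$, $\P(\ell(t)N(t)>w)\le e^{2-w}$ and $\ell(t)\E N(t)\le3$.
\item[\rm b)] If $\varepsilon_k/\ell(t_k)\to u\in(0,\infty)$ and $\varepsilon_kN(t_k)\Rightarrow V$, then $\pi(V):=\lim_{w\searrow0}\P(V<w)/w$ exists and
\[
\limsup_k\P(Y_1>t_k)/\varepsilon_k\le\pi(V)\le\liminf_k\P(Y_1>t_k/2)/\varepsilon_k.
\]
\item[\rm c)] If $\P(Y_1>\delta t_k)=o(\ell(t_k))$ for all $\delta>0$, then for all $t>0$ we have $\ell(tt_k)/\ell(t_k)\to1/t$ and $\ell(t_k)N(tt_k)\to t$ in probability.
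\item[\rm d)] If $\ell$ is regularly varying with index $-\alpha$, then $\ell(t)N(t)\Rightarrow W_\alpha$ as $t\to\infty$.
\item[\rm e)] Suppose that $\ell(t_k)N(t_k)\Rightarrow V_0$ and that, for each $t>0$, every subsequential limit of $\ell(t_k)N(tt_k)$ is distributed as a multiple of $V_0$. Then, for some $\alpha\in[0,1]$, $V_0\eqd W_\alpha$ and $\ell(tt_k)/\ell(t_k)\to t^{-\alpha}$ for all $t>0$.
\end{enumerate}
\end{lem}

\begin{proof}
a) We have $\{N(t)>j\}=\{T_j\le t\}$ and $\E e^{-T_j/t}=(1-\ell(t))^j$. Markov's inequality gives $\P(T_j>t)\le j\ell(t)/(1-e^{-1})$ and $\P(T_j\le t)\le e^{1-j\ell(t)}$. The three bounds follow.

b) Let $g(w):=-\log\P(V>w)$. Since $\P(T_{ij}\le t)\le\P(T_j\le t)^i$, we have $\lfloor w_0/w\rfloor g(w)\le g(w_0)$ at continuity points $w<w_0$. Hence $\limsup_{w\searrow0}g(w)/w\le g(w_0)/w_0$. So $g(w)/w$ has a limit at $0$, which is finite by a) and equals $\pi(V)$. The lower bound follows from $\P(T_j\le t)\le\P(Y_1\le t)^j$.

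If $T_j>t$ and $Y_1,\ldots,Y_j\le t/2$, then the walk first exceeds $t/4$ at a position at most $3t/4$, and gains more than $t/4$ in the next $j$ steps. Therefore
\[
\P(T_j>t)\le j\P(Y_1>t/2)+\P(T_j>t/4)^2\le j\P(Y_1>t/2)+(8j\ell(t))^2.
\]
Taking $t=t_k$ and $j=\lfloor w/\varepsilon_k\rfloor$, and then letting $w\searrow0$, gives the upper bound.

c) Since $(1-e^{-sy})/(1-e^{-y})\to s$ as $y\to0$, the hypothesis gives $\ell(t_k/s)/\ell(t_k)\to s$. Thus $\E e^{-sT_j/t_k}\to e^{-sw}$ for $j=\lfloor w/\ell(t_k)\rfloor$. So $T_j/t_k\to w$ in probability for each $w>0$, which implies the claim.

d) Let $\ee$ be a standard exponential variable independent of everything else. Then
\begin{equation}\label{GEOM}
\P(N(t\ee)>j)=(1-\ell(t))^j.
\end{equation}
So $\E N(t\ee)^j\sim j!\,\ell(t)^{-j}$, and Karamata's Tauberian theorem gives $\E(\ell(t)N(t))^j\to j!/\Gamma(1+\alpha j)$. These moments determine the law of $W_\alpha$.

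e) By monotonicity in $t$ and diagonal selection, any subsequence has a further one along which $\ell(t_k)N(tt_k)\Rightarrow g(t)V_0$ at all continuity points of a positive, nondecreasing, right-continuous function $g$. Then $\ell(t_k)N(t_k\ee/s)\Rightarrow g(\ee/s)V_0$ for each $s>0$. By (\ref{GEOM}), this limit is exponential with rate $\phi(s):=\lim\ell(t_k/s)/\ell(t_k)$, a number between $1$ and $s$. Thus
\[
\phi(s)g(\ee/s)V_0\eqd\ee,\qquad s>0.
\]
The characteristic function of $\log\ee$ has no zeros, so neither has that of $\log V_0$. Dividing by the latter gives $\phi(s)g(\ee/s)\eqd g(\ee)$. Two nondecreasing right-continuous functions of $\ee$ with the same law coincide, so $\phi(s)g(t/s)=g(t)$ for all $s,t>0$.

It follows that $g(t)=g(1)t^\alpha$ and $\phi(s)=s^\alpha$ with $\alpha\in[0,1]$. As $g$ is continuous at $1$, we have $g(1)=1$. Now $\ee^\alpha V_0\eqd\ee$ yields $V_0\eqd W_\alpha$. Since $V_0$ determines $\alpha$, the choice of subsequence is immaterial.
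\end{proof}

\begin{prop}\label{APP}
If $\{X_n\}$ is $q$-regenerative and satisfies {\rm(\ref{L})}, then
\[
\sup_{x\in\R}\big|\P(M_n^{(q)}\le x)-\E\Psi_{\gamma(x)}\big(p(x)N(n)\big)\big|\to0.
\]
\end{prop}

\begin{proof}
Both terms equal $1$ for $x\ge x_*$. Passing to subsequences, it suffices to consider $x=x_n<x_*$ such that $p:=p(x_n)$ satisfies $p/\ell(n)\to\lambda\in[0,\infty]$. Let
\[
K_k:=\#\{i\le q:\zeta_k^{(i)}>x\},\qquad J:=\min\{j:K_1+\cdots+K_j\ge q\}.
\]
Then $\E J\le q/p$, $\P(J\le j)\le jp$, and
\begin{equation}\label{BIN}
\P(J>j)=\sum_{k<q}\binom jk p^k(1-p)^{j-k}\gamma_k(x).
\end{equation}
The index $\nu$ of the cycle containing time $n$ satisfies $N(n)-S_0\le\nu\le N(n)$. If $J<\nu$, then $M_n^{(q)}>x$. If $J>\nu$ and $\zeta_0\le x$, then $M_n^{(q)}\le x$. When $\lambda<\infty$, we have $x_n\to x_*$ and $\P(\zeta_0>x_n)\to0$. By Lemma \ref{REN}\,a), both terms in the statement tend to $0$ if $\lambda=\infty$, and to $1$ if $\lambda=0$.

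Let $0<\lambda<\infty$. If $\ell(t_n)=Ap$ with $A$ fixed, then (\ref{L}) gives $\P(Y_1>t_n\mid\zeta_1>x_n)\to0$. Letting $A$ grow slowly, we find $t_n\to\infty$ with
\[
\P(Y_1>t_n\mid\zeta_1>x_n)\to0,\qquad \ell(t_n)/\ell(n)\to\infty.
\]
In particular $t_n=o(n)$. Whenever $K_k>0$, replace $Y_k$ by an independent variable with the law of $Y_1$ given $K_1=0$. The new lengths are independent of $(K_k)$. Hence their first passage index $N'$ over $n$ is independent of $J$.

Given $\varepsilon>0$, we can choose $w,D\ge1$ such that, for large $n$, with probability at least $1-\varepsilon$ the following hold: $N(2n)\le w/\ell(n)$; at most $D$ of the first $\lfloor w/\ell(n)\rfloor$ lengths are replaced; and their old and new values are all at most $t_n$. On this event both $N'$ and $N(n)$ lie between $N(n-Dt_n)$ and $N(n+Dt_n)$. Moreover,
\[
\E\big[N(n+Dt_n)-N(n-Dt_n)\big]\le\E N(2Dt_n)\le6D/\ell(t_n)=o(1/p).
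\]
So $p(N'-N(n))$ and $p(N'-\nu)$ tend to $0$ in probability.

By (\ref{BIN}) and Poisson approximation, $\sup_j|\P(J>j)-\Psi_{\gamma(x)}(jp)|\to0$. In particular $\P(p|J-N'|\le\delta)\le2\delta+o(1)$ for each $\delta>0$. Therefore
\[
\P(M_n^{(q)}\le x)=\P(J>N')+o(1)=\E\Psi_{\gamma(x)}(pN')+o(1)=\E\Psi_{\gamma(x)}(pN(n))+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{MAIN}]
Assume (i)--(iii). By (ii), $jp(a'_jy+b'_j)\to\Lambda(y)$ for suitable constants. Take $(a_n,b_n):=(a'_j,b'_j)$ with $j=\lceil1/\ell(n)\rceil$, so that $p(a_ny+b_n)/\ell(n)\to\Lambda(y)$. For any constants with this last property, Proposition \ref{APP} for the ranks $q$ and $1$, together with Lemma \ref{REN}\,d), gives (\ref{CONV}) and (\ref{LAW}). Section \ref{EXALL} shows that every triple occurs.

Now assume (\ref{CONV}). Step 1 turns it into an identity between subsequential limits. Steps 2 and 3 read the scaling off the left tail of $H$. Step 4 uses the right tail to separate the clusters from the number of cycles, and Step 5 removes the subsequences.

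\medskip\noindent\emph{Step 1. The basic identity.}
For $x=a_ny+b_n$ and $w>0$ put
\[
\Lambda_{n,i}(y):=\P(\zeta_1^{(i)}>x)/\ell(n),\qquad Q_n(y,w):=\Psi_{\gamma(x)}\big(w\Lambda_{n,1}(y)\big).
\]
Then $Q_n(y,w)$ is the probability that a Poisson number of independent cycles, with mean $w/\ell(n)$, contains fewer than $q$ exceedances of $x$. So it is nondecreasing in $y$. Since $\beta_i(x)\Lambda_{n,1}=\Lambda_{n,i}-\Lambda_{n,i+1}$, it is also a fixed function of $(\Lambda_{n,i}(y))_{i\le q}$. By (\ref{PSI}), this function extends continuously to the compact set $\{\infty\ge\Lambda_1\ge\cdots\ge\Lambda_q\ge0\}$.

Call a sequence of integers $n_k\to\infty$ \emph{admissible} if $\ell(n_k)N(n_k)$ has a limit $V_0$ in law, and each $\Lambda_{n_k,i}$ converges off a countable set to a nonincreasing right-continuous function with values in $[0,\infty]$. By Helly's theorem and Lemma \ref{REN}\,a), every sequence tending to infinity has an admissible subsequence. For an admissible sequence, let $\Lambda$ be the limit of $\Lambda_{n_k,1}$. The corresponding limit of $Q_{n_k}$ is right-continuous in $y$ and has the form
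\[
Q(y,w)=\Psi_{\gamma^y}(w\Lambda(y)),\qquad\gamma^y\in\mathcal K_q.
\]

Given $(n_k)$, call $V$ \emph{attainable with scale} $u\in(0,\infty)$ if, along a subsequence and for some integers $m_k$,
\[
\ell(n_k)/\ell(m_k)\to u,\qquad \ell(n_k)N(m_k)\Rightarrow V.
\]
Since $\ell(m+1)/\ell(m)\to1$, every scale occurs. Lemma \ref{REN}\,a) gives
\begin{equation}\label{VB}
\P(V<uw)\le2w,\qquad\P(V>uw)\le e^{2-w},\qquad\E V\le3u.
\end{equation}
By Proposition \ref{APP}, off a countable set of $y$,
\[
\P\big(M_{m_k}^{(q)}\le a_{n_k}y+b_{n_k}\big)\to H_V(y):=\E Q(y,V).
\]
In particular $H_{V_0}=H$. By (\ref{PSI}), $\Lambda(-\infty)=\infty$, $\Lambda(\infty)=0$, and
\[
I:=\{0<H<1\}=\{0<\Lambda<\infty\}=\{0<H_V<1\}.
\]
So $H_V$ is a nondegenerate distribution function. Applying (\ref{CONV}) along $(m_k)$ and the convergence of types theorem \cite[Theorem 1.2.3]{LLR}, we get $H_V=H\circ\tau_V$, where $\tau_V$ is an increasing affine map with $\tau_V(I)=I$.

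As $N$ is monotone, $V$ and $V_0$ are stochastically comparable. If their laws agree, $\tau_V$ is the identity. Otherwise $H_V\ne H$ everywhere on $I$, since $Q(y,\cdot)$ is strictly decreasing for $y\in I$, and so $\tau_V$ has no fixed point in $I$. By (\ref{VB}), the latter case does occur. Finite endpoints of the interval $I$ are fixed by $\tau_V$. Hence $I$ is $\R$ or an open half-line, and every $\tau_V$ is a translation in the coordinate $z=\chi(y)$ of (\ref{CHI}).

From now on we regard $H$, $\Lambda$ and $Q$ as functions of $z\in\R$. Note that $H(z)\to0$ and $\Lambda(z)\to\infty$ as $z\to-\infty$. Let $R_z$ be independent of $V$, with tail $Q(z,\cdot)$. Then $\Lambda(z)R_z$ has a mixture of gamma laws with shapes $1,\ldots,q$. We have shown that for each attainable $V$ there is a number $s(V)$, with $s(V_0)=0$, such that
\begin{equation}\label{KEY}
\P(V<R_z)=H\big(z-s(V)\big),\qquad z\in\R.
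\end{equation}

In Steps 2--4 we find $c>0$, depending only on $H$, such that every admissible sequence satisfies, for some $\alpha\in[0,1]$,
\begin{equation}\label{GOAL}
V_0\eqd W_\alpha,\qquad \ell(tn_k)/\ell(n_k)\to t^{-\alpha}\quad(t>0),\qquad R_z\eqd e^{cz}R_0\quad(z\in\R).
\end{equation}
We shall use the following fact, obtained by telescoping. If $f>0$ is monotone, $s\ne0$ and $\kappa\in\R$, then
\begin{equation}\label{TEL}
\lim_{z\to-\infty}\frac{f(z-s)}{f(z)}=e^\kappa\qquad\text{implies}\qquad\lim_{z\to-\infty}\frac{\log f(z)}{|z|}=\frac\kappa s.
\end{equation}

\medskip\noindent\emph{Step 2. Sequences without long cycles.}
Suppose that an admissible sequence satisfies
\begin{equation}\label{SHORT}
\P(Y_1>\delta n_k)=o(\ell(n_k))\qquad\text{for all }\delta>0.
\end{equation}
By Lemma \ref{REN}\,c), $V_0=1$ and every constant $t>0$ is attainable. For $h:=-\log H$, (\ref{PSI}) and (\ref{KEY}) give
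\begin{equation}\label{RAPID}
h(z-s(t))\sim t\Lambda(z)\sim t\,h(z),\qquad z\to-\infty.
\end{equation}
By (\ref{TEL}), $\log t=cs(t)$, where $c:=\lim_{z\to-\infty}|z|^{-1}\log h(z)\in(0,\infty)$. Thus $\P(R_z>t)=H(z-c^{-1}\log t)$, and (\ref{GOAL}) holds with $\alpha=1$.

If $\rho(n)\to0$, then (\ref{SHORT}) holds for every sequence, so (\ref{GOAL}) is proved. In Steps 3 and 4 we assume $\limsup_n\rho(n)>0$.

\medskip\noindent\emph{Step 3. Long cycles occur on every scale.}
For any admissible sequence and any attainable $V$, the ratio $\P(V<w)/w$ is bounded and tends to $\pi(V)$ as $w\searrow0$. Also $\E R_z^2/\E R_z\to0$ as $z\to-\infty$. Hence (\ref{KEY}) gives
\begin{equation}\label{LEFT}
H(z-s(V))/\E R_z\to\pi(V),\qquad z\to-\infty.
\end{equation}
First take an admissible sequence with $\inf_k\rho(n_k)>0$. Then $\pi(V_0)>0$ by Lemma \ref{REN}\,b). An attainable $V$ of small scale has $s(V)<0$, and by (\ref{LEFT}) the ratio $H(z+|s(V)|)/H(z)$ has a finite limit. Iteration and monotonicity give
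\begin{equation}\label{DOM}
\liminf_{z\to-\infty}H(z-s)/H(z)>0\qquad\text{for all }s\in\R.
\end{equation}
This is a property of $H$ alone. With (\ref{LEFT}), it shows that for each admissible sequence the numbers $\pi(V)$ are either all positive or all zero.

Suppose that $\rho(n_k)\to0$ along an admissible sequence. Taking $m_k=2n_k$, the upper bound in Lemma \ref{REN}\,b) gives an attainable $V$ with $\pi(V)=0$. So all $\pi(V)$ vanish. The lower bound, applied along subsequences of $m_k=\lfloor\delta n_k\rfloor$, then yields (\ref{SHORT}). But (\ref{RAPID}) with $t=2$ contradicts (\ref{DOM}). We conclude that $\rho_0:=\liminf_n\rho(n)>0$.

Now fix an arbitrary admissible sequence. If $V$ is attainable with scale $u$, then Lemma \ref{REN}\,b) and (\ref{VB}) give $\rho_0/u\le\pi(V)\le2/u$. By (\ref{LEFT}) and (\ref{TEL}),
\[
\pi(V)/\pi(V_0)=e^{-cs(V)},\qquad c:=\lim_{z\to-\infty}z^{-1}\log H(z)\in(0,\infty).
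\]
Replacing $\chi$ by $c\chi$, we take $c=1$ until the end of Step 4. Then $e^{s(V)}\asymp u$, where $\asymp$ means that the ratio is bounded away from $0$ and $\infty$. In particular, the set $\mathcal S$ of all shifts $s(V)$ meets every interval of some fixed length. At $z=s(V)$, (\ref{KEY}) and (\ref{VB}) give
\[
H(0)\le\frac{2\E R_z}{u}\le\frac{2q}{u\Lambda(z)},\qquad 1-H(0)\le\Lambda(z)\E V\le3u\Lambda(z).
\]
So $\Lambda(z)\asymp e^{-z}$ on $\mathcal S$ and, by monotonicity,
\begin{equation}\label{ORDER}
\Lambda(z)\asymp e^{-z},\qquad z\in\R.
\end{equation}

\medskip\noindent\emph{Step 4. Separation of $V$ and $R_z$.}
We have the everywhere convergent expansion $\P(R_z\le w)=\sum_{j\ge1}d_j(z)(e^{-z}w)^j$, where
\begin{equation}\label{DJ}
d_j(z)=-\frac{(-e^z\Lambda(z))^j}{j!}\sum_{k<q}(-1)^k\binom jk\gamma_k^z.
\end{equation}
Each $d_j$ is bounded by (\ref{ORDER}). By (\ref{VB}), $\mu_j(V):=\E(e^{-s(V)}V)^j\asymp1$ for each $j$, uniformly over attainable $V$. Every derivative of $\Psi_\gamma$ is bounded on $[0,\infty)$ uniformly in $\gamma$. So Taylor's formula and (\ref{KEY}) give, for each $J\ge1$,
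\begin{equation}\label{TAY}
1-H(z-s(V))=\sum_{j=1}^Jd_j(z)\mu_j(V)e^{-j(z-s(V))}+O\big(e^{-(J+1)(z-s(V))}\big),
\end{equation}
uniformly in $z$ and $V$. We prove by induction that, for each $j$, either $d_j\equiv0$ or
\begin{equation}\label{IND}
\mu_j(V)=\mu_j(V_0)\quad\text{and}\quad d_j(z-s(V))=d_j(z)\qquad\text{for all } z \text{ and } V.
\end{equation}

Assume this for $j<J$, and put
\[
g(v):=e^{Jv}\Big(1-H(v)-\sum_{j<J}d_j(v)\mu_j(V_0)e^{-jv}\Big).
\]
By the induction hypothesis, (\ref{TAY}) becomes
\begin{equation}\label{GJ}
g(z-s(V))=d_J(z)\mu_J(V)+O\big(e^{-(z-s(V))}\big).
\end{equation}
If $g(v)\to0$ as $v\to\infty$, we fix $z$ and let $s(V)\to-\infty$, obtaining $d_J(z)=0$. Otherwise we fix $V$ and let $z\to\infty$, obtaining
\[
0<\limsup_{v\to\infty}|g(v)|=\mu_J(V)\limsup_{z\to\infty}|d_J(z)|<\infty.
\]
So $\mu_J(V)$ does not depend on $V$. Comparing (\ref{GJ}) for $V$ and $V_0$ then shows that $g(v-s)-g(v)\to0$ as $v\to\infty$, for each $s\in\mathcal S$. On the other hand, (\ref{GJ}) gives
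\[
d_J(z)\mu_J(V_0)=\lim_{\mathcal S\ni s'\to-\infty}g(z-s'),\qquad z\in\R.
\]
Together these imply $d_J(z-s)=d_J(z)$, which completes the induction.

The sum in (\ref{DJ}) is a polynomial in $j$ with constant term $1$, so $d_j(0)\ne0$ for all $j$ from some $j_0$ on. By (\ref{IND}), the laws of $e^{-s(V)}V$ and $V_0$, multiplied by $w^{j_0}$, have the same moments. Both live on $(0,\infty)$ and have exponentially bounded tails, so they coincide. Also $d_j(s)=d_j(0)$ for all $j$ and all $s\in\mathcal S$. Thus
\[
V\eqd e^{s(V)}V_0\quad\text{for all attainable }V,\qquad R_s\eqd e^sR_0\quad\text{for all }s\in\mathcal S.
\]
Lemma \ref{REN}\,e) now gives the first two assertions of (\ref{GOAL}), for every admissible sequence.

It remains to see that $\mathcal S=\R$. Let $V$ be attained with scale $u$ along $(m_k)$. Applying what we have just proved to an admissible subsequence of $(m_k)$, we get $V/u\eqd W_{\alpha'}$ for some $\alpha'$. Hence $uW_{\alpha'}\eqd e^{s(V)}W_\alpha$. By (\ref{STIR}), $\alpha'=\alpha$, and so $s(V)=\log u$. Since every scale occurs, (\ref{GOAL}) is proved.

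\medskip\noindent\emph{Step 5. Conclusion.}
The constant $c$ is determined by $H$: property (\ref{DOM}) distinguishes the two cases above, and in each case we gave a formula for $c$. Put $\lambda:=\Lambda(0)$ and $\gamma:=\gamma^0$, both taken at $z=0$. By (\ref{KEY}) and (\ref{GOAL}), $H(\cdot/c)$ is the distribution function of $\log W_\alpha-\log R_0$. Its characteristic function is
\[
\E W_\alpha^{i\xi}\cdot\lambda^{i\xi}\,\Gamma(1-i\xi)B(\xi),
\]
where $B$ is a polynomial with $B(0)=1$. By (\ref{STIR}), it decays at the exponential rate $(2-\alpha)\pi/2$, so $H$ determines $\alpha$. As $\E W_\alpha^{i\xi}\ne0$, $H$ also determines the tail $\Psi_\gamma(\lambda w)$ of $R_0$, and hence $\lambda$ and $\gamma$. By (\ref{GOAL}), $\Lambda(z)=\lambda e^{-cz}$ and $\gamma^z=\gamma$ for all $z$.

All admissible sequences therefore give the same $\alpha$, $\Lambda$ and $\gamma$. Returning to the variable $y$, we obtain along the whole sequence
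\[
\frac{\ell(tn)}{\ell(n)}\to t^{-\alpha},\qquad e^{-\Lambda_{n,1}(y)}\to e^{-\Lambda(y)},\qquad Q_n(y,w)\to\Psi_\gamma(w\Lambda(y)),
\]
where $e^{-\Lambda}$ is an extreme value distribution function. The last two limits are uniform in $y$, by monotonicity and continuity.

The first limit gives (i). Choosing $n=n(j)$ with $j\ell(n)\to1$ gives $\P(\zeta_1\le a_ny+b_n)^j\to e^{-\Lambda(y)}$, which is (ii). Finally, let $x_j\nearrow x_*$. Choose $n=n(j)$ with $p(x_j)/\ell(n)\to1$ and put $y_j:=(x_j-b_n)/a_n$. Uniform convergence gives first $\Lambda(y_j)\to1$, and then $\Psi_{\gamma(x_j)}(w)\to\Psi_\gamma(w)$ for every $w>0$. This is (iii).
\end{proof}

\begin{cor}\label{COR}
Let $\{X_n\}$ be $q$-regenerative and satisfy {\rm(\ref{L})} and {\rm(\ref{CONV})}. If $\gamma_{q-1}>0$ or $q\le3$, then $\beta_1(x),\ldots,\beta_{q-1}(x)$ converge as $x\nearrow x_*$, and $(M_n^{(j)}-b_n)/a_n$ has a nondegenerate limit for every $j\le q$.
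\end{cor}

\begin{proof}
By (\ref{GAMMA}), $\gamma_{q-1}(x)=\beta_1(x)^{q-1}$. For $2\le i<q$, $\gamma_{q-i}(x)$ equals $(q-i)\beta_1(x)^{q-i-1}\beta_i(x)$ plus a polynomial in $\beta_1(x),\ldots,\beta_{i-1}(x)$. So the $\beta_i(x)$ converge, by induction on $i$. Now apply the sufficiency part of the last proof to the rank $j$.
\end{proof}

When the number of cycles is asymptotically deterministic, much less information forces the maximum to converge, and regeneration can be replaced by mixing. Recall that a stationary sequence satisfies $D(u_n)$ if, for some $l_n=o(n)$,
\[
\P\Big(\max_{i\in A\cup B}X_i\le u_n\Big)-\P\Big(\max_{i\in A}X_i\le u_n\Big)\P\Big(\max_{i\in B}X_i\le u_n\Big)\to0
\]
uniformly over $A,B\subset\{1,\ldots,n\}$ with $\min B-\max A\ge l_n$. Strongly mixing sequences satisfy it for every $(u_n)$. By \cite[Lemma 3.3.2]{LLR}, it implies
\begin{equation}\label{LEAD}
\P(M_n\le u_n)-\P(M_{\lfloor n/j\rfloor}\le u_n)^j\to0\qquad\text{for every }j\in\N_+.
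\end{equation}

\begin{thm}\label{SAND}
Let $\Theta_n$ be random variables with $M_n^{(q)}\le\Theta_n\le M_n$, and let $(\Theta_n-b_n)/a_n\Rightarrow H$ with $H$ nondegenerate. Assume one of the following:
\begin{enumerate}
\item[\rm(a)] $\{X_n\}$ is $q$-regenerative and $\rho(t)\to0$ (for instance, $\mu<\infty$);
\item[\rm(b)] $\{X_n\}$ is stationary and satisfies $D(a_ny+b_n)$ for every $y\in\R$.
\end{enumerate}
Then $(M_n-b_n)/a_n\Rightarrow e^{-\Lambda}$, an extreme value distribution function. If $\Theta_n=M_n^{(q)}$, then $H=\Psi_\gamma\circ\Lambda$ for some $\gamma\in\mathcal K_q$.
\end{thm}

\begin{proof}
Put $u_n(y):=a_ny+b_n$. Fix $y$, and suppose that $\P(M_n\le u_n(y))\to e^{-v}$ along a subsequence, with $v\in[0,\infty]$. We claim that, along a further subsequence and for some $\gamma\in\mathcal K_q$,
\begin{equation}\label{BLOCK}
\P\big(M_{\lfloor n/j\rfloor}\le u_n(y)\big)\to e^{-v/j},\qquad \P\big(M^{(q)}_{\lfloor n/j\rfloor}\le u_n(y)\big)\to\Psi_\gamma(v/j),\qquad j\in\N_+.
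\end{equation}
In case (a) this follows from Proposition \ref{APP}, Lemma \ref{REN}\,c) and the compactness of $\mathcal K_q$.

In case (b), let $Z_{n,j}$ count the exceedances of $u_n(y)$ among $X_1,\ldots,X_{\lfloor n/j\rfloor}$. Pass to a subsequence along which every $Z_{n,j}$ converges in law on $\N\cup\{\infty\}$, and let $f_j(s)$, $0\le s<1$, be the limiting generating functions. Replace each $X_i$ by $-\infty$, independently with probability $s$. Conditioning on the replaced indices shows that the new stationary sequence satisfies $D(u_n(y))$. For this sequence, (\ref{LEAD}) says that $f_1(s)=f_j(s)^j$.

If $v=\infty$, then $f_1$ vanishes at $0$ to every order, so all $f_j$ vanish identically. If $v<\infty$, then $f_1/f_1(1-)$ generates an infinitely divisible law on $\N$, which is compound Poisson \cite[Section XII.2]{FE}. Hence $f_j(s)=\exp\{-(v/j)(1-\sum_{i\ge1}\beta_is^i)\}$ with $\beta_i\ge0$ and $\sum_i\beta_i\le1$. Reading off the first $q$ coefficients gives (\ref{BLOCK}).

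Let $\mathcal L$ be the set of nonincreasing right-continuous $\Lambda:\R\to[0,\infty]$ such that, along some subsequence, $\P(M_n\le u_n(y))\to e^{-\Lambda(y)}$ off a countable set. Put $h:=-\log H$. The bounds on $\Theta_n$, with (\ref{BLOCK}) and (\ref{PSI}), give
\begin{equation}\label{SQ}
\psi\circ\Lambda\le h\le\Lambda,\qquad\Lambda\in\mathcal L.
\end{equation}
So each $e^{-\Lambda}$ is a nondegenerate distribution function, and $\{0<\Lambda<\infty\}$ is the fixed interval $I:=\{0<H<1\}$.

Let $\Lambda\in\mathcal L$ arise along $(n_k)$, and let $\Lambda'\in\mathcal L$ arise along a subsequence of $(jn_k)$. By (\ref{BLOCK}), $M_{n_k}$ has the limits $e^{-\Lambda}$ and $e^{-\Lambda'/j}$ under two linear normalizations. Hence $j\Lambda=\Lambda'\circ\tau_j$ for an increasing affine map $\tau_j$. Applying (\ref{SQ}) to $\Lambda'$, we get $\psi(j\Lambda)\le h\circ\tau_j\le j\Lambda$. As $\psi(w)\sim w$, it follows that, for each $i\in\N_+$,
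\[
H^{1/j}\circ\tau_{ij}\to e^{-i\Lambda},\qquad j\to\infty.
\]
The convergence of types theorem, applied to the distribution functions $H^{1/j}$, shows that all powers $e^{-i\Lambda}$ are of one type. Thus $e^{-\Lambda}$ is max-stable, and $\Lambda=\lambda e^{-c\chi}$ on $I$ by \cite[Theorem 1.4.1]{LLR}. Here $\chi$ is determined by $I$. By (\ref{SQ}), $\Lambda\sim h$ at the left end of $I$, which determines $\lambda$ and $c$. So $\mathcal L$ has a single element, and the maxima converge.

Finally, let $\Theta_n=M_n^{(q)}$, and write $H=F\circ\Lambda$ on $I$, with $F$ nonincreasing on $(0,\infty)$. By the first part of (\ref{BLOCK}) and convergence of types, $u_{\lfloor n/j\rfloor}^{-1}\circ u_n$ tends to the affine map $\sigma_j$ with $\Lambda\circ\sigma_j=\Lambda/j$. Choose $v_0>0$ such that $F$ is continuous at all positive rational multiples of $v_0$. For each such multiple $v$, (\ref{CONV}) and the second part of (\ref{BLOCK}) give $\gamma[v]\in\mathcal K_q$ with
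\[
F(v/j)=\Psi_{\gamma[v]}(v/j),\qquad j\in\N_+.
\]
The entire functions $\Psi_{\gamma[v]}$ and $\Psi_{\gamma[v_0]}$ thus agree along a sequence tending to $0$, so they coincide. Hence $F=\Psi_{\gamma[v_0]}$ on a dense set and, by monotonicity, everywhere.
\end{proof}

\begin{rmk}
In Theorem \ref{SAND}, $\Theta_n$ may be the mean of the $q$ largest observations, or any convex combination of them with weights depending on $n$ and on the data. The hypothesis in case {\rm(b)} is exactly that of Leadbetter's types theorem for the maximum.
\end{rmk}

\section{Examples}\label{EX}

\subsection{A process with a prescribed limit}\label{EXALL}
Fix $(\alpha,\Lambda,\gamma)$, and let $\beta_1,\ldots,\beta_{q-1}$ generate $\gamma$. Take i.i.d.\ triples $(U_k,\kappa_k,Y_k)$, $k\ge0$, with independent coordinates. Let $U_k$ have distribution function $e^{-\Lambda}$. Let $\kappa_k=i$ with probability $\beta_i$ for $i<q$, and $\kappa_k=q$ otherwise. Let $Y_k=q$ if $\alpha=1$; if $\alpha<1$, let $Y_k\ge q$ have a regularly varying tail with index $-\alpha$.

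Fix $x_0$ with $\Lambda(x_0)>0$. Give the value $U_k$ to $\kappa_k$ terms of cycle $k$, and the value $\min(U_k,x_0)$ to the others. Then (\ref{L}) and (i)--(iii) hold, and the limit is the law (\ref{LAW}) with the chosen triple.

\subsection{Observations driven by a recurrent chain}
Let $\{\xi_n\}$ be an irreducible recurrent Markov chain on a countable set, started at a state $o$, with invariant measure $m$. Given the chain, let the $X_n$ be independent, with
\[
\P(X_n>x\mid\xi)=\theta(\xi_n)(1-F(x)),\qquad x\ge0.
\]
Here $F$ is a distribution function with infinite right endpoint, $0\le\theta\le1$, and $0<\sum_i\theta(i)m(i)<\infty$.

Cut the process at the visits to $o$. The sum $A$ of $\theta(\xi_j)$ over a cycle is integrable. Dominated convergence gives $p(x)\sim(1-F(x))\E A$ and $\beta_1(x)\to1$. Moreover,
\[
\P(Y_1>t,\ \zeta_1>x)\le(1-F(x))\E[A;\,Y_1>t],
\]
so (\ref{L}) holds. By Theorem \ref{MAIN}, $M_n^{(q)}$ has a nondegenerate limit if and only if $F$ lies in a max-domain of attraction and $\sum_{j\le n}\P(\xi_j=o)$ is regularly varying. For the simple random walk on $\mathbb Z^2$ we have $\alpha=0$ and $H=1-(\Lambda/(1+\Lambda))^q$.

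\subsection{The fourth maximum converges, the third does not}
Let $U_k$ be i.i.d.\ standard exponential. Let cycle $k$ be $(U_k,U_k,U_k)$ if $\lfloor U_k\rfloor$ is even, and $(U_k,U_k,0)$ otherwise. For $x>0$ we have $\beta_1(x)=0$ and $\beta_2(x)+\beta_3(x)=1$. So for $q=4$ the vector $\gamma(x)=(1,1,0,0)$ is constant, and $M_n^{(4)}-\log n$ converges in law.

For $q=3$, however, $\gamma_1(x)=\beta_2(x)$ equals $1/(e+1)$ at even integers and $e/(e+1)$ at odd ones. By Theorem \ref{MAIN}, no linear normalization gives $M_n^{(3)}$ a nondegenerate limit. Thus (iii) cannot be replaced by convergence of the $\beta_i(x)$, and the extra hypothesis of Corollary \ref{COR} cannot be omitted.

\subsection{Without condition (L) every law is a limit}
Let $H$ be any distribution function. Let $Y_k$, $k\ge0$, be i.i.d.\ with a slowly varying tail, and let $\eta_k$ be i.i.d.\ with law $H$, independent of the lengths. Denote by $g_n$ the starting time of the cycle containing $n$. It is at most the total length of the cycles preceding the first one longer than $n$. So, by Karamata's theorem,
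\[
\E g_n\le\E[Y_1;\,Y_1\le n]/\P(Y_1>n)=o(n).
\]
Choose a nondecreasing $\omega(n)\to\infty$ with $e^{\omega(n)}\E g_n=o(n)$, and let the $i$-th term of cycle $k$ be $\log i+\min(\eta_k,\omega(i))$.

All terms before time $g_n$ are at most $\log g_n+\omega(n)$, and this bound minus $\log n$ tends to $-\infty$ in probability. In the cycle $\nu$ containing $n$ the terms increase, and the last $q$ observed ones equal $\log n+\eta_\nu+o_{\P}(1)$. Hence $M_n^{(q)}-\log n\Rightarrow H$ for every $q$.

In fact, Theorem \ref{MAIN} fails without (\ref{L}) for \emph{every} cycle length law with $\rho(t)\not\to0$. Cut an i.i.d.\ exponential sequence at independent renewal times with that law. Its limit is Smirnov's, so the conclusion of the theorem would force $\alpha=1$. But $\alpha=1$ implies $\rho(t)\to0$, because
\[
2\ell(t)-\ell(t/2)=\E(1-e^{-Y_1/t})^2\ge(1-e^{-1})^2\P(Y_1>t).
\]

\subsection{A tight rank is not enough}
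Let $X_n$ be i.i.d.\ with tail $\exp(-x-\frac12\sin x)$, $x\ge0$, and density $f$. The inverse of $x+\frac12\sin x$ is the identity plus a nonconstant periodic function, so this law lies in no max-domain of attraction. Mark each $X_i$ independently with probability $e^{-X_i}/(4f(X_i))\in[0.1,1]$. Let $\Theta_n$ be the largest marked value among $X_1,\ldots,X_n$, or the smallest value if none is marked. Then
\[
\P(\Theta_n\le\log n+y)\to\exp(-e^{-y}/4),\qquad \P(\Theta_n<M_n^{(j)})\le0.9^j.
\]
So the bound $q$ on the rank in Theorem \ref{SAND} cannot be relaxed even to a geometric tail bound.

\end{document}
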